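\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Sharp dimension dependence for Tukey's central regions and Tukey's median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How far apart can two points be if both have nearly maximal halfspace depth? For a sample of size $n$ from the standard normal law in $\R^d$, we show that the points whose depth is within $\eps$ of the maximum form a set with diameter of order $\eps+\eps^{1/2}(d/n)^{1/4}$. The upper and lower bounds are non-asymptotic and agree up to absolute constants for all $\eps$ between a multiple of $n^{-1/2}+(d/n)^{2/3}\log^{7/6}n$ and a small constant. In the same range, we determine the order of the Euclidean error of Tukey's median under adversarial contamination, for every covariance matrix. This answers a question of Minsker and Shen. The results extend to elliptically symmetric laws without moment assumptions. The main technical step is a lower tail inequality for maxima of a Gaussian field on the sphere, obtained from the instability of the maximizer under small perturbations.
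\end{abstract}
\maketitle

\section{Introduction}

The median of a univariate sample leaves as many observations as possible on either side. Halfspace depth, due to \citet{tukey} and \citet{dg}, carries this description over to $\R^d$. Let $P_n$ be the empirical measure of i.i.d.\ observations $X_1,\ldots,X_n$ with law $P$, and let $H(z,u)=\{x:\dotp{x-z}{u}\geq 0\}$. The empirical depth of $z$ is
\[
D_n(z)=\min_{\|u\|_2=1}P_nH(z,u),
\]
and Tukey's median $\widehat\mu_n$ is the barycenter of the set of its maximizers. This estimator is affine equivariant. In fixed dimension, its limit law is described by a max-min problem for a Gaussian process \citep{nolan,baihe,masse}. Its stability is governed by the \emph{central regions}
\[
R_n(\eps)=\Big\{z\in\R^d:\ D_n(z)\geq \max_y D_n(y)-\eps\Big\},
\]
because a change in $\eps n$ observations cannot move it out of $R_n(2\eps)$.

\citet{ms} studied these regions for standard normal data when $d$ is fixed and $n\to\infty$. Their Theorem 2.2 gives, for $d\geq3$,
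\begin{equation}\label{eq:ms}
\diam R_n(\eps_n)\leq n^{-1/2}+O_P\Big(\eps_n\vee n^{-\frac12-\frac1{2(d-1)}}\log^{3/2}n\Big),
\end{equation}
with refinements for $\eps_n=o(n^{-1/2})$ and for $d=2$. The constant hidden in \eqref{eq:ms} depends on $d$ in an unspecified way. The best bounds known to us in which the role of the dimension is explicit are
\begin{equation}\label{eq:old}
c\,\eps\leq\diam R_n(\eps)\leq C\big(\eps+\sqrt{d/n}\big).
\end{equation}
The upper bound follows from the work of \citet{cgr}; see also \citet{brunel}. The lower bound, valid for $\eps\gtrsim \frac dn\log\frac nd$, is Corollary 3.1 of \citet{ms}. The two sides of \eqref{eq:old} separate once $\eps\ll\sqrt{d/n}$, and at $\eps=n^{-1/2}$ they differ by a factor $\sqrt d$. \textit{What is the true size of $R_n(\eps)$ between these two levels?}

We prove (Theorem \ref{th:diameter}) that it is the geometric mean of the two bounds:
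\[
\diam R_n(\eps)\asymp \rho(\eps):=\eps+\eps^{1/2}\Big(\frac dn\Big)^{1/4},
\]
with constants that do not depend on $n$, $d$ or $\eps$. If $n\geq d^4\log^7n$, this holds for all $\eps\in[Cn^{-1/2},c]$. For smaller samples it holds on a shorter interval, which reaches below $\sqrt{d/n}$ as soon as $n\gg d\log^7n$. We also locate the region: it lies in a ball of radius $C\rho(\eps)$ around the sample mean. This upper bound is the main part of the work.

Minsker and Shen were motivated by estimation in the Euclidean norm for anisotropic data. They showed that without contamination, the error of Tukey's median depends on the covariance matrix $\Sigma$ through $\|\Sigma\|$ and the effective rank $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. They asked for the best guarantee when a fraction $\eps\asymp\sqrt{r(\Sigma)/n}$ of the sample is corrupted. Theorem \ref{th:error} shows that the worst-case error is of order $\sqrt{\tr(\Sigma)/n}+\|\Sigma\|^{1/2}\rho(\eps)$. At the level in their question, the effective rank is therefore replaced by $\sqrt{d\,r(\Sigma)}$ (Corollary \ref{cor:question}). Section \ref{sec:discussion} describes the regimes that our results do not cover.

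\subsection{Notation}

We write $S$ for the unit sphere of $\R^d$, $B(z,r)$ for a closed Euclidean ball, $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the number $\Lambda$ introduced below, so they are absolute for normal data. The symbols $\lesssim$ and $\asymp$ refer to such constants.

We use the Sudakov--Fernique inequality, Dudley's entropy bound, and Gaussian concentration; see \citet{blm} and \citet{chat05}. The last of these is needed in the following form. If $Y$ is a bounded Gaussian process with variances at most $\sigma^2$, and $\Psi$ is $1$-Lipschitz for the supremum norm, then
\begin{equation}\label{eq:conc}
\E e^{\lambda(\Psi(Y)-\E\Psi(Y))}\leq e^{\lambda^2\sigma^2/2},\qquad\lambda\in\R.
\end{equation}
In particular, $\Prob(\Psi(Y)\geq x)\geq1/4$ implies $\E\Psi(Y)\geq x-2\sigma$.

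\section{Main results}

Let $X_j=\mu+\Sigma^{1/2}V_j$, where $\Sigma$ is positive definite and $V_1,\ldots,V_n$ are i.i.d.\ and spherically symmetric. We assume throughout that the common density $p$ of the projections $\dotp{V_1}{u}$, $u\in S$, exists and satisfies
\begin{equation}\label{eq:assumption}
p(0)=(2\pi)^{-1/2},\qquad |p(x)-p(y)|\leq\Lambda|x-y|.
\end{equation}
The first condition only fixes the scale of $\Sigma$. Normal laws satisfy \eqref{eq:assumption} with $\Sigma$ equal to the covariance matrix. After rescaling, so do the multivariate Cauchy and Student laws, with $\Lambda$ independent of $d$.

If the data are normal, put $Z_j=V_j$. Otherwise put $Z_j=\chi_jV_j/\|V_j\|_2$, where the $\chi_j$ are i.i.d., independent of the sample, and have the chi distribution with $d$ degrees of freedom. In both cases the $Z_j$ are independent standard normal vectors, and $Z_j$ is a positive multiple of $V_j$. Define
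\[
\bar Z_n=\frac1n\sum_{j=1}^nZ_j,\qquad \bar\mu_n=\mu+\Sigma^{1/2}\bar Z_n .
\]
Thus $\bar\mu_n\sim N(\mu,\Sigma/n)$, and for normal data $\bar\mu_n$ is the sample mean. Given a confidence parameter $t\geq1$, set
\[
\eps_*=\sqrt{\frac tn}+\Big(\frac dn\Big)^{2/3}\log^{7/6}n .
\]
Note that $\eps_*\leq2\sqrt{t/n}$ whenever $n\geq d^4\log^7n$.

\subsection{Contamination-free framework}

Central regions are affine equivariant, so it is enough to describe them for $\Sigma=I_d$.

\begin{theorem}\label{th:diameter}
Let $\Sigma=I_d$, $t\geq1$ and $d+t\leq cn$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-t}$, for all $\eps\in[0,c]$ simultaneously,
\[
R_n(\eps)\subseteq B\big(\bar\mu_n,\,C\rho(\eps\vee\eps_*)\big).
\]
\item[(ii)] For each $\eps\in[C\eps_*,c]$, with probability at least $1-3e^{-t}$,
\[
c\,\rho(\eps)\leq\diam R_n(\eps)\leq C\rho(\eps).
\]
\end{enumerate}
\end{theorem}

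At $\eps=Cn^{-1/2}$ and for $n\geq d^4\log^7n$, the diameter is of order $d^{1/4}/\sqrt n$. Hence the constant hidden in \eqref{eq:ms} must grow at least as fast as $d^{1/4}$. Part (i) is proved in Section \ref{sec:proof}, and the lower bound in (ii) is proved in Section \ref{sec:lower}.

\subsection{Error bounds in the adversarial contamination framework}

Call $Y_1,\ldots,Y_n$ an \emph{$\eps$-contamination} of the sample if $Y_j\neq X_j$ for at most $\eps n$ indices, and let $\widehat\mu_n^Y$ be its Tukey's median. For normal data, \citet{mz} constructed an estimator whose error under such contamination is at most
\begin{equation}\label{eq:mz}
C\|\Sigma\|^{1/2}\bigg(\sqrt{\frac{r(\Sigma)+t}{n}}+\eps\bigg)
\end{equation}
with probability $1-e^{-t}$. Tukey's median is known to attain this rate for $\eps\geq\sqrt{d/n}$ \citep{cgr}, and for $\eps\leq c(d)n^{-1/2}$ when $n$ is large \citep[Corollary 2.4]{ms}. The next theorem gives its rate for all $\eps\in[C\eps_*,c]$.

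\begin{theorem}\label{th:error}
Let $t\geq1$ and $d+t\leq cn$.
\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-t}$, for all $\eps\in[0,c]$ and all $\eps$-contaminations,
\[
\|\widehat\mu_n^Y-\mu\|_2\leq\sqrt{\frac{\tr(\Sigma)}n}+C\|\Sigma\|^{1/2}\rho(\eps\vee\eps_*).
\]
\item[(ii)] For each $\eps\in[C\eps_*,c]$, with probability at least $1-3e^{-t}$ there is an $\eps$-contamination that has a unique deepest point and satisfies
\[
\|\widehat\mu_n^Y-\mu\|_2\geq c\bigg(\sqrt{\frac{\tr(\Sigma)}n}+\|\Sigma\|^{1/2}\rho(\eps)\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (i)]
Contamination changes the depth of each point by at most $\eps$. Therefore $\widehat\mu_n^Y\in R_n(2\eps)$, as observed in Lemma 2.1 of \citet{ms}. Theorem \ref{th:diameter} and equivariance give $\|\widehat\mu_n^Y-\bar\mu_n\|_2\leq C\|\Sigma\|^{1/2}\rho(\eps\vee\eps_*)$. By \eqref{eq:conc}, $\|\bar\mu_n-\mu\|_2\leq\sqrt{\tr(\Sigma)/n}+\sqrt{2t\|\Sigma\|/n}$ with probability at least $1-e^{-t}$. Finally, $\sqrt{t/n}\leq\rho(\eps_*)$.
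\end{proof}

Part (ii) is proved in Section \ref{sec:lower}. Within its range, Tukey's median attains the rate \eqref{eq:mz} precisely when $\eps\lesssim r(\Sigma)/\sqrt{nd}$ or $\eps\gtrsim\sqrt{d/n}$. The case singled out in Section 4 of \citet{ms} is as follows.

\begin{corollary}[Contamination at the parametric level]\label{cor:question}
Assume that $n\geq d^4\log^7n$ and $r(\Sigma)\geq C$, and let $\eps=\sqrt{r(\Sigma)/n}$. With probability at least $1-5e^{-c\,r(\Sigma)}$,
\[
\sup_Y\|\widehat\mu_n^Y-\mu\|_2\asymp\|\Sigma\|^{1/2}\,\frac{(d\,r(\Sigma))^{1/4}}{\sqrt n},
\]
where the supremum is over all $\eps$-contaminations.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:error} with $t=c\,r(\Sigma)$, where $c$ is small enough that $\eps\geq C\eps_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:diameter} (i)}\label{sec:proof}

\textbf{Overview of the proof.} We take $\mu=0$. After centering at $\bar Z_n$, the depth is described by the convex function $F(h)=\max_{u\in S}\{G(u)+\dotp hu\}$, where $G$ is a Gaussian field whose covariance vanishes to third order at orthogonal pairs. We have to show that $F$ grows like $\|h\|_2^2/\sqrt d$ in every direction. Forcing $u$ to have a component $\theta$ along a fixed direction costs about $\theta^2\sqrt d$, which gives this growth in expectation.

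The difficulty is uniformity over directions. A union bound based on \eqref{eq:conc} loses an amount of order $\sqrt d$, and this only recovers \eqref{eq:old}. We show instead that the maximum has a much thinner lower tail, because it is nearly attained at many nearly orthogonal points.

This use of orthogonal points is due to \citet{subag}. \citet{hs23} applied it to lower deviations of the ground state energy of spherical spin glasses by a fixed proportion. We need deviations by proportions as small as $d^{-1/2}$, on subsets of the sphere, and for a field that is not smooth. Following \citet{chat14}, we produce the points as maximizers of slightly perturbed copies of $G$; see also \citet{eldan}. The required rate comes from a doubling inequality for the overlap of two such maximizers.

We now give the details. Let $f(x)=x-\sqrt{\pi/2}\,\sign(x)$, with $\sign(0)=1$, and put
\begin{equation}\label{eq:Gn}
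G_n(u)=\frac1{\sqrt n}\sum_{j=1}^nf(\dotp{Z_j}u)=\sqrt n\dotp{\bar Z_n}u+\sqrt{2\pi n}\Big(\frac12-P_nH(0,u)\Big).
\end{equation}
Standard normal variables $N,N'$ with correlation $q$ satisfy $\E N\sign N'=q\sqrt{2/\pi}$ and $\E\sign N\sign N'=\frac2\pi\arcsin q$. Hence $G_n$ has covariance $\xi(\dotp uv)$, where
\[
\xi(q)=\arcsin q-q,\qquad |\xi(q)|\leq|q|^3 .
\]
Let $G$ be the continuous centered Gaussian field on $S$ with this covariance. It is odd, and its law is invariant under orthogonal maps. Put
\[
m=\E\max_SG,\qquad F(h)=\max_{u\in S}\{G(u)+\dotp hu\},\qquad\omega(r)=\max_{\|u-v\|_2\leq r}|G(u)-G(v)|,
\]
and define $F_n(h)=\sup_{u\in S}\{G_n(u)+\dotp hu\}$. For orthonormal $w,w'$ and $\theta\in[0,1]$, consider the slice
\[
T(w,w',\theta)=\{u\in S:\ \dotp uw=\theta,\ \dotp u{w'}=0\}.
\]
The second constraint will be useful in Section \ref{sec:lower}. The first lemma collects the bounds on expectations.

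\begin{lemma}\label{lem:means}
There are absolute constants $C_0,C_1\geq1$ and $\theta_0\in(0,1/8]$ such that the following holds for $d\geq4$.
\begin{enumerate}
\item[(i)] $m\leq C\sqrt d$, and $\E\omega(r)\leq C\sqrt{dr\log(4/r)}$ for $0<r\leq2$.
\item[(ii)] $\E F(h)\leq m+C_0\|h\|_2^2/\sqrt d$ for all $h\in\R^d$.
\item[(iii)] $\E\max_{T(w,w',\theta)}G\geq m-C_1(1+\theta^2\sqrt d)$ for $0\leq\theta\leq\theta_0$.
\end{enumerate}
\end{lemma}

The second lemma is the key estimate. For comparison, \eqref{eq:conc} would only give the bound $\exp(-cd\delta^2)$.

\begin{lemma}\label{lem:tail}
There is an absolute constant $\delta_0>0$ with the following property. If $d^{-1/2}\leq\delta\leq\delta_0$ and $T\subseteq S$ is a closed set with $\E\max_TG>m-\delta\sqrt d$, then
\[
\Prob\Big(\max_TG\leq m-C\delta\sqrt d\Big)\leq\exp\Big(-\frac d2\log^2\frac1\delta\Big).
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:means} and \ref{app:tail}. Together they control all slices at once.

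\begin{lemma}\label{lem:uniform}
There are absolute constants $d_0$ and $\theta_1\in(0,\theta_0]$ such that for $d\geq d_0$, with probability at least $1/2$,
\[
\max_{T(w,w',\theta)}G\geq m-C(1+\theta^2\sqrt d)\quad\text{for all orthonormal $w,w'$ and all }\theta\in[0,\theta_1].
\]
\end{lemma}

\begin{proof}
Let $\delta$ range over the numbers $2^jd^{-1/2}$, $j\geq0$, that do not exceed a small constant $\delta_1\leq\delta_0$, and write $\ell=\log(1/\delta)$. Let $\Theta_\delta$ be the set of triples $(w,w',\theta)$ with $\theta\leq\theta_0$ and $C_1(d^{-1/2}+\theta^2)<\delta$. As a bounded subset of $\R^{2d+1}$, it contains a $\delta^3$-net of cardinality at most $e^{Cd\ell}$. By Lemmas \ref{lem:means} (iii) and \ref{lem:tail}, the maximum of $G$ exceeds $m-C\delta\sqrt d$ on each slice indexed by the net, except with probability $\exp(Cd\ell-d\ell^2/2)$.

If two triples are within distance $\delta^3$, each point of one slice is within $C\delta^3$ of the other. To see this, reset the two constrained components and rescale the remaining part, whose norm is at least $1/2$. Moreover, Lemma \ref{lem:means} (i) and Markov's inequality give $\Prob(\omega(C\delta^3)>\delta\sqrt d)\leq C\sqrt{\delta\ell}$. Thus the lower bound $m-C\delta\sqrt d$ holds on all of $\Theta_\delta$, except with probability $C\sqrt{\delta\ell}$.

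The sum of these probabilities over $\delta$ is at most $1/2$ if $\delta_1$ is small. If $d_0$ is large and $\theta_1$ is small, each triple with $\theta\leq\theta_1$ lies in some $\Theta_\delta$ with $\delta\leq2C_1(d^{-1/2}+\theta^2)\leq\delta_1$.
\end{proof}

It remains to pass from $G$ to the sample. Write $\eta=\sqrt n\,\eps_*$, so that $\eta\geq\sqrt t\geq1$. The comparison is needed only when
\begin{equation}\label{eq:fine}
\eps_*\leq c_0\sqrt{d/n},
\end{equation}
where $c_0$ is a small absolute constant. This condition implies $t\leq d$, $d\geq d_0$ and $d\log^7n\leq n$.

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:fine}.
\begin{enumerate}
\item[(i)] For each $A\geq1$, with probability at least $1-e^{-t}$, for all $\|z\|_2\leq A\sqrt{d/n}$ and $u\in S$,
\[
\Big|\sqrt{2\pi n}\Big(\frac12-P_nH(z,u)\Big)-G_n(u)-\sqrt n\dotp{z-\bar Z_n}u\Big|\leq C(A)\eta .
\]
\item[(ii)] Let $\Psi(g)=\min_{i\leq N}\sup_{u\in T_i}\{g(u)+b_i(u)\}$, where $N\leq n^{2d}$, and the nonempty closed sets $T_i\subseteq S$ and continuous functions $b_i$ are deterministic. Then $|\Psi(G_n)-\E\Psi(G)|\leq C\eta$ with probability at least $1-Ce^{-t}$.
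\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:approx}. We can now deduce part (i) of the theorem. A failure probability of $Ce^{-t}$ is sufficient, since adding a constant to $t$ changes $\eps_*$ by at most a constant factor.

The Vapnik--Chervonenkis bound for halfspaces \citep[see][]{blm} and \eqref{eq:conc} show that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:vc}
\sup_{z,u}|(P_n-P)H(z,u)|\vee\|\bar Z_n\|_2\leq\Delta:=C\sqrt{(d+t)/n}.
\end{equation}
By \eqref{eq:assumption},
\begin{equation}\label{eq:p}
PH(z,u)=\frac12-\int_0^{\dotp zu}p(x)\,dx,\qquad \frac14\leq p(x)\leq\frac12\ \text{ for }|x|\leq\frac1{10\Lambda}.
\end{equation}
If $z\in R_n(\eps)$, then $D_n(z)\geq D_n(0)-\eps$, so $\int_0^{\|z\|_2}p\leq\eps+2\Delta$. When $\eps$ and $(d+t)/n$ are below a small constant, this yields
\begin{equation}\label{eq:coarse}
R_n(\eps)\subseteq B(0,4\eps+8\Delta).
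\end{equation}
Put $\bar\eps=\eps\vee\eps_*$. If $\bar\eps\geq c_0\sqrt{d/n}$, then $\Delta\leq C\bar\eps$, and the claim follows from \eqref{eq:vc} and \eqref{eq:coarse}.

Suppose that $\bar\eps<c_0\sqrt{d/n}$. Then \eqref{eq:fine} holds, and both $R_n(\eps)$ and $\bar Z_n$ lie in $B(0,A\sqrt{d/n})$ for a constant $A$. With $C$ as in Lemma \ref{lem:uniform}, define the $1$-Lipschitz function
\[
\psi(r)=\max_{0\leq\theta\leq\theta_1}\big(\theta r-C\theta^2\sqrt d\big)\geq c\min\big(r,\,r^2/\sqrt d\big).
\]
Taking $w=h/\|h\|_2$ in that lemma, we find that
\begin{equation}\label{eq:growth}
\Prob\Big(F(h)\geq m-C+\psi(\|h\|_2)\text{ for all }h\in\R^d\Big)\geq\frac12 .
\end{equation}
Let $\m H$ be a $1$-net of $B(0,\sqrt n)$ with at most $(3\sqrt n)^d$ points, and let
\[
\Psi(g)=\min_{h\in\m H}\sup_{u\in S}\{g(u)+\dotp hu-\psi(\|h\|_2)\}.
\]
By \eqref{eq:growth} and \eqref{eq:conc}, $\E\Psi(G)\geq m-C$. Apply Lemma \ref{lem:approx} (ii) to $\Psi$ and to the functional $g\mapsto\sup_Sg$. Since $F_n$ and $\psi$ are $1$-Lipschitz, with probability at least $1-Ce^{-t}$,
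\[
F_n(0)\leq m+C\eta,\qquad F_n(h)\geq m+\psi(\|h\|_2)-C\eta\quad\text{for all }\|h\|_2\leq\sqrt n .
\]
Take $z\in R_n(\eps)$ and $h=\sqrt n(z-\bar Z_n)$, so that $\|h\|_2\leq2A\sqrt d\leq\sqrt n$. By Lemma \ref{lem:approx} (i),
\[
\psi(\|h\|_2)\leq F_n(h)-F_n(0)+C\eta\leq\sqrt{2\pi n}\,\big(D_n(\bar Z_n)-D_n(z)\big)+C\eta\leq C\sqrt n\,\bar\eps .
\]
Hence $\|h\|_2\leq C\sqrt n\,\bar\eps$ or $\|h\|_2^2\leq C\sqrt{nd}\,\bar\eps$. In both cases $\|z-\bar Z_n\|_2\leq C\rho(\bar\eps)$. None of the events used above depends on $\eps$, so the proof is complete. \qed

\section{Lower bounds for the diameter and for the estimation error}\label{sec:lower}

Both lower bounds follow from a single statement. It says that a typical point at distance $c\rho(\eps)$ from $\bar\mu_n$ becomes the unique deepest point once a mass $\eps$ is placed on it. Contamination by a point mass is a classical device in the study of Tukey's median \citep{dg,ct}.

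\begin{theorem}\label{th:lower}
There are constants $c',C'>0$ with the following property. Let $\Sigma=I_d$, $t\geq1$, $d+t\leq c'n$ and $\eps\in[C'\eps_*,c']$. Fix $y$ with $\|y\|_2\leq c'\rho(\eps)$, and put $z_0=\bar\mu_n+y$. With probability at least $1-e^{-t}$, for every $z\neq z_0$ there is $u\in S$ such that
\[
z_0\notin H(z,u)\qquad\text{and}\qquad P_nH(z,u)<D_n(z_0)+\eps .
\]
On this event, $z_0\in R_n(\eps)$.
\end{theorem}

Applying the theorem to $y$ and $-y$ gives the lower bound in Theorem \ref{th:diameter} (ii). It also shows that the width of $R_n(\eps)$ in any fixed direction has the same order as its diameter.

\begin{proof}[Proof of Theorem \ref{th:error} (ii)]
Let $k=\lfloor\eps n\rfloor$, $n'=n-k$ and $\eps'=k/n'$. Then $n'\geq n/2$ and $\eps'\in[\eps/2,2\eps]$, so passing to $(n',\eps')$ changes $\eps_*$ and $\rho$ by bounded factors. Let $e$ be a unit leading eigenvector of $\Sigma$. Apply Theorem \ref{th:lower} at level $\eps'$ to $V_1,\ldots,V_{n'}$ and to both points $z_\pm=\bar Z_{n'}\pm c\rho(\eps)e$.

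Replace $V_{n'+1},\ldots,V_n$ by $k$ copies of $z_+$. Every closed halfspace through $z_+$ now contains at least $n'D_{n'}(z_+)+k$ points, where $D_{n'}$ is the depth of $V_1,\ldots,V_{n'}$. For $z\neq z_+$, the halfspace given by Theorem \ref{th:lower} contains none of the copies, and it contains fewer than $n'D_{n'}(z_+)+k$ of the other points. So $z_+$ is the unique deepest point. The same construction works for $z_-$.

By equivariance, each of $\mu+\Sigma^{1/2}z_\pm$ is the unique deepest point of an $\eps$-contamination. The parallelogram identity gives
\[
\max_\pm\|\Sigma^{1/2}z_\pm\|_2^2\geq\|\Sigma^{1/2}\bar Z_{n'}\|_2^2+c^2\rho^2(\eps)\|\Sigma\| .
\]
By \eqref{eq:conc}, $\|\Sigma^{1/2}\bar Z_{n'}\|_2\geq\sqrt{\tr(\Sigma)/n}-C\sqrt{t\|\Sigma\|/n}$ with probability at least $1-e^{-t}$. Since $\sqrt{t/n}\leq\rho(\eps)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
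Take $\mu=0$. As before, a failure probability of $Ce^{-t}$ is sufficient. We will show that for every $w\in S$ there is $u\in S$ with
\begin{equation}\label{eq:hemisphere}
\dotp uw>0\qquad\text{and}\qquad P_nH(z_0,u)<D_n(z_0)+\eps .
\end{equation}
For $w=(z-z_0)/\|z-z_0\|_2$, the halfspace $H(z,u)$ then lies in $H(z_0,u)$ and misses $z_0$, as required.

First let $\eps\geq C_2\sqrt{d/n}$, where $C_2$ is a large constant and $C'\geq C_2$. Then $\Delta\leq\eps/10$ and $\rho(\eps)\leq2\eps$. On the event \eqref{eq:vc}, we have $\|z_0\|_2\leq\eps/2$ if $c'$ is small. By \eqref{eq:p}, $|P_nH(z_0,u)-\frac12|\leq\eps/4+\eps/10$ for all $u$. Thus \eqref{eq:hemisphere} holds with $u=w$.

Now let $\eps<C_2\sqrt{d/n}$. If $C'\geq C_2/c_0$, then \eqref{eq:fine} holds. The vector $h=\sqrt n\,y$ satisfies
\[
\|h\|_2^2/\sqrt d\leq C(c')^2\sqrt n\,\eps,\qquad \|h\|_2\leq C\sqrt d,
\]
and $\|z_0\|_2\leq A\sqrt{d/n}$ on the event \eqref{eq:vc}. Here and below, $A$ and $C$ do not depend on $c'\leq 1$ or $C'$.

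Let $w_1,\ldots,w_N$ be a $1/n$-net of $S$ with $N\leq(3n)^d$. Choose unit vectors $w_i'\perp w_i$ such that $h\in\mathrm{span}(w_i,w_i')$, and let $T_i=T(w_i,w_i',2/n)$. Every $u\in T_i$ satisfies $|\dotp hu|\leq2\|h\|_2/n\leq C$. It also satisfies $\dotp uw>0$ whenever $\|w-w_i\|_2\leq1/n$.

Lemma \ref{lem:uniform} and \eqref{eq:conc} give $\E\min_i\max_{T_i}G\geq m-C$. By Lemmas \ref{lem:approx} (ii) and \ref{lem:means} (ii), with probability at least $1-Ce^{-t}$ each $T_i$ contains a point $u_i$ with $G_n(u_i)\geq m-C\eta$, and $F_n(h)\leq m+C_0\|h\|_2^2/\sqrt d+C\eta$. Lemma \ref{lem:approx} (i) now yields
\begin{align*}
\sqrt{2\pi n}\,\big(P_nH(z_0,u_i)-D_n(z_0)\big)&\leq F_n(h)-G_n(u_i)-\dotp h{u_i}+C\eta\\
&\leq C\big((c')^2+1/C'\big)\sqrt n\,\eps .
\end{align*}
For small $c'$ and large $C'$, this proves \eqref{eq:hemisphere}.
\end{proof}

\section{Discussion}\label{sec:discussion}

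The population depth decreases linearly away from the center. Our results show that the empirical depth behaves differently at distances between $\rho(\eps_*)$ and $\sqrt{d/n}$ from $\bar\mu_n$. There it loses at least a multiple of $\sqrt{n/d}\,\|z-\bar\mu_n\|_2^2$ in every direction, and no more than a multiple of this in a typical direction.

\citet{ms} also asked how fast the limit $W$ of the rescaled depth process decreases, as a function of the distance and of the dimension. In our notation, $\sqrt{2\pi}\,W(z)=-F(z-Z)$, where $Z$ is a standard normal vector independent of $G$. By \eqref{eq:growth} and \eqref{eq:conc}, with probability at least $1-2e^{-t}$,
\[
\max W-W(Z+h)\geq c\min\big(\|h\|_2,\ \|h\|_2^2/\sqrt d\big)-C\sqrt t\qquad\text{for all }h .
\]
Lemma \ref{lem:means} (ii) and the Lipschitz property of $F$ show that the first term has the correct order for each fixed $h$ with $\|h\|_2\gg d^{1/4}$.

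For standard normal data and $\eps\in[C\eps_*,c]$, our proofs also show that the largest displacement $\|\widehat\mu_n^Y-\widehat\mu_n\|_2$ is of order $\rho(\eps)$. \citet{ikms} call this quantity the empirical sensitivity. They prove that among estimators with optimal mean squared error, its best value is $\eps+\sqrt{\eps d/n}$ up to logarithmic factors. They also note that a polynomial-time estimator of \citet{cdmm} has sensitivity at most $\rho(\eps)$, again up to logarithmic factors. Tukey's median thus has the larger of these two rates.

We do not determine the diameter for $\eps<C\eps_*$. In that range, Theorem \ref{th:diameter} only gives the upper bound $C\rho(\eps_*)$. For fixed $d$ and $\eps=o(n^{-1/2})$, the estimate $o_P(n^{-1/2})$ of \citet{ms} is stronger. Two questions about the threshold $\eps_*$ seem natural. \emph{Does the rate $\rho(\eps)$ persist down to $\eps\asymp(nd)^{-1/2}$, where it reaches $n^{-1/2}$?} \emph{Can the term $(d/n)^{2/3}\log^{7/6}n$, which comes from the Gaussian approximation, be removed?}

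\appendix

\section{Proof of Lemma \ref{lem:means}}\label{app:means}

If $\alpha$ is the angle between $u$ and $v$, then $\E(G(u)-G(v))^2=2\zeta(\alpha)$, where $\zeta(\alpha)=\alpha-1+\cos\alpha$. On $[0,\pi]$ we have $0\leq\zeta'\leq1$ and $\alpha/4\leq\zeta(\alpha)\leq\alpha$. Consequently,
\begin{equation}\label{eq:metric}
\tfrac14\|u-v\|_2^2\leq\E(G(u)-G(v))^2\leq\pi\|u-v\|_2 .
\end{equation}

\textbf{(i)} By \eqref{eq:metric}, $S$ is covered by $(C/x^2)^d$ balls of radius $x\leq\sqrt{2\pi}$ in the canonical metric of $G$. Dudley's bound gives
\[
\E\omega(r)\leq C\int_0^{\sqrt{\pi r}}\sqrt{d\log(C/x^2)}\,dx\leq C\sqrt{dr\log(4/r)},
\]
and $m\leq\E\omega(2)$.

\textbf{(ii)} Let $Z$ be a standard normal vector independent of $G$, and let $x=\|h\|_2/\E\|Z\|_2$. The mean $\E F(h)$ is a convex function of $\|h\|_2$, so $\E F(h)\leq\E F(xZ)$. By \eqref{eq:metric}, the increments of $G(u)+x\dotp Zu$ have variances at most $1+4x^2$ times those of $G$. The Sudakov--Fernique inequality gives $\E F(xZ)\leq\sqrt{1+4x^2}\,m\leq m+2x^2m$. It remains to use $m\leq C\sqrt d$ and $\E\|Z\|_2\geq c\sqrt d$.

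\textbf{(iii)} Write $m_d$ for the value of $m$ in dimension $d$. Parametrize $S$ by $u=(\sin\varphi,u'\cos\varphi)$, where $|\varphi|\leq\pi/2$ and $u'$ is a unit vector in $\R^{d-1}$. The angle between two points is at most the angle between their vectors $u'$ plus the difference of their latitudes. Since $0\leq\zeta'\leq1$, the increments of $G$ are dominated in variance by those of $G((0,u'))+\sqrt2\,\mathsf B(\varphi+\pi/2)$, where $\mathsf B$ is an independent Brownian motion. Therefore $m_d\leq m_{d-1}+C$, and so $m_{d-2}\geq m-C$.

Let $S'$ be the unit sphere of $\{w,w'\}^\perp$. The map $\iota(u)=\theta w+\sqrt{1-\theta^2}\,u$ sends $S'$ onto $T(w,w',\theta)$. Let $r\in(0,1/2]$ be a small absolute constant, to be fixed below, and put $\theta_0=r/4$. If $u,v\in S'$ form the angle $\alpha$, their images form the angle $\alpha'$ given by $\sin(\alpha'/2)=\sqrt{1-\theta^2}\sin(\alpha/2)$. When $\|u+v\|_2=2\cos(\alpha/2)\geq r$, convexity of $\arcsin$ gives $\alpha-\alpha'\leq2\theta^2\tan(\alpha/2)\leq2\theta^2\alpha/r$. Hence
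\begin{equation}\label{eq:good}
\zeta(\alpha')\geq(1-8\theta^2/r)\,\zeta(\alpha)\qquad\text{if }\|u+v\|_2\geq r .
\end{equation}

The Sudakov--Fernique inequality does not apply directly, because nearly antipodal pairs are excluded in \eqref{eq:good}. We use its proof by interpolation \citep{chat05} and show that these pairs contribute little. Let $\m N$ be a $d^{-2}$-net of $S'$ with $|\m N|\leq(3d^2)^d$, let $G'$ be an independent copy of $G$, and put $\beta=d^2$. For $s\in[0,1]$ define
\[
Y_s(u)=\sqrt s\,G(\iota(u))+\sqrt{(1-s)(1-8\theta^2/r)}\,G'(u),\qquad
\Phi(s)=\frac1\beta\,\E\log\sum_{u\in\m N}e^{\beta Y_s(u)} .
\]
Let $\mathsf p_u$ be the probability weights proportional to $e^{\beta Y_s(u)}$. Gaussian integration by parts gives
\[
\Phi'(s)=\frac\beta2\sum_{u,v\in\m N}\E[\mathsf p_u\mathsf p_v]\,\big(\zeta(\alpha')-(1-8\theta^2/r)\zeta(\alpha)\big)
\geq-C\beta\,\E\sum_{\|u+v\|_2<r}\mathsf p_u\mathsf p_v .
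\]

By \eqref{eq:metric}, $\E(Y_s(u)-Y_s(v))^2\geq\|u-v\|_2^2/8$. Comparison with a linear process shows that $\E\max_{\m N}Y_s\geq c_1\sqrt d$, where $c_1$ does not depend on $r$. If $\|u+v\|_2<r$, then $\|\iota(u)+\iota(v)\|_2\leq2r$. Since the fields are odd, it follows that $Y_s(u)+Y_s(v)\leq\omega(2r)+\omega'(2r)$, where $\omega'$ is the modulus of continuity of $G'$.

Using (i), fix $r$ so that $2\E\omega(2r)\leq c_1\sqrt d$. By \eqref{eq:conc}, with probability at least $1-Ce^{-cd}$, all pairs with $\|u+v\|_2<r$ satisfy $Y_s(u)+Y_s(v)\leq2\max_{\m N}Y_s-1$, and hence $\mathsf p_u\mathsf p_v\leq e^{-\beta}$. Thus
\[
\Phi'(s)\geq-C\beta\big(|\m N|^2e^{-\beta}+e^{-cd}\big)\geq-C .
\]
Finally, $\beta^{-1}\log|\m N|\leq C$ and $\E\omega(d^{-2})\leq C$, so
\[
\E\max_{T(w,w',\theta)}G\geq\Phi(1)-C\geq\Phi(0)-C\geq(1-8\theta^2/r)\,m_{d-2}-C\geq m-C_1(1+\theta^2\sqrt d).
\]
\qed

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

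The hypothesis is a strict inequality, so we may replace $T$ by a finite subset. Put $m_T=\E\max_TG$, $\ell=\log(1/\delta)$ and $q=\ell^{-6}$. We repeatedly use that $\delta\sqrt d\geq1$ and that $\delta_0$ is small. For a probability measure $\nu$ on $T$, define
\[
\m I_j(\nu)=\iint|\dotp uv|^j\,d\nu(u)\,d\nu(v),\qquad \m J(\nu)=(\nu\otimes\nu)\{|\dotp uv|>q\}.
\]
Since $|\xi(x)|\leq|x|^3$, we have
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\int G\,d\nu\Big)\leq\m I_3(\nu)\leq q\,\m I_2(\nu)+\m J(\nu).
\end{equation}

Let $G'$ be an independent copy of $G$. For $s\geq0$, put $G^{(s)}=aG+bG'$, where $a=e^{-s}$ and $b=\sqrt{1-a^2}$. Let $v_s$ be the almost surely unique maximizer of $G^{(s)}$ on $T$, and let $\nu_s$ be its conditional law given $G$. We will show that $\nu_\delta$ typically has a small value of $\m I_3$ and nearly maximizes $\int G\,d\nu$.

\medskip
\noindent\textbf{Step 1: a fixed subspace.} Let $\kappa=1/(4C_0)$. We claim that every orthogonal projection $\Pi$ of rank $k\geq1$ satisfies
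\begin{equation}\label{eq:fixed}
\E\max_{u\in S}\big\{G(u)+\kappa\sqrt d\,\|\Pi u\|_2^2\big\}\leq m+C\delta\sqrt{kd\ell}.
\end{equation}
Let $\m Y$ be a $\delta$-net of the unit ball in the range of $\Pi$, with $|\m Y|\leq(3/\delta)^k$. Then $\|\Pi u\|_2^2\leq\delta^2+\max_{y\in\m Y}\{2\dotp yu-\|y\|_2^2\}$. So the maximum in \eqref{eq:fixed} is at most
\[
\kappa\delta^2\sqrt d+\max_{y\in\m Y}\big\{F(2\kappa\sqrt d\,y)-\kappa\sqrt d\,\|y\|_2^2\big\}.
\]
By Lemma \ref{lem:means} (ii) and the choice of $\kappa$, each expression in braces has mean at most $m$. By \eqref{eq:conc}, their maximum has mean at most $m+\sqrt{2\log|\m Y|}$. This proves \eqref{eq:fixed}.

\medskip
\noindent\textbf{Step 2: moderate overlaps force large ones.} We claim that there is $L=C\ell^2\geq\ell^2$ with the following property. For each $s>0$ and $K\in[1,d]$, there is an event $\m E$, determined by $G$ and of probability at least $1-2e^{-K}$, on which
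\begin{equation}\label{eq:key}
\m I_2(\nu)\leq L\Big(\delta^2+\frac Kd+\m J(\nu)\Big)\quad\text{for all }\nu=\nu_s(\,\cdot\mid A)\text{ with }A\subseteq T,\ \nu_s(A)\geq e^{-K}.
\end{equation}

Let $\m Q$ be the set of joint laws $Q$ of a pair $(v,g)\in T\times\R^T$ under which the law of $g$ has density at most $e^K$ with respect to the law of $G'|_T$. Fix $x\in\R^T$ and let $\Psi(g)=\max_T(x+bg)$. Jensen's inequality and \eqref{eq:conc} give $\exp\big(\lambda(\E_Q\Psi(g)-\E\Psi(G'))\big)\leq e^{K+\lambda^2/2}$ for all real $\lambda$. Hence
\begin{equation}\label{eq:entropy}
\Big|\E_Q\max_T(x+bg)-\E\max_T(x+bG')\Big|\leq\sqrt{2K}\qquad\text{for all }Q\in\m Q,\ x\in\R^T .
\end{equation}

For a projection $\Pi$ of rank $k$ and $\sigma\geq\delta$, define
\[
\Gamma(\Pi,\sigma)=\sup_Q\ \E_Q\big[aG(v)+bg(v)+\kappa\sqrt d\,\|\Pi v\|_2^2\big].
\]
Here $G$ is held fixed under $\E_Q$, and the supremum is over all $Q\in\m Q$ whose first marginal $\nu$ has $\m I_3(\nu)\leq\sigma^2$. Values of $\sigma$ for which there is no such $Q$ are ignored.

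The class of admissible $Q$ is deterministic. By \eqref{eq:var}, $\Gamma(\Pi,\sigma)$ is therefore a supremum of Gaussian variables with variances at most $\sigma^2$. Inequality \eqref{eq:entropy} with $x(u)=aG(u)+\kappa\sqrt d\,\|\Pi u\|_2^2$, followed by \eqref{eq:fixed} for the field $G^{(s)}$, gives
\[
\E\Gamma(\Pi,\sigma)\leq m+C\delta\sqrt{kd\ell}+\sqrt{2K}.
\]

The projections of rank $k$ have a $\delta$-net in operator norm of size at most $(5/\delta)^{kd}$. Moving $\Pi$ by $\delta$ changes $\Gamma$ by at most $\kappa\delta\sqrt d$. Apply \eqref{eq:conc} and take a union bound over $k\leq d$, over these nets, and over the values $\sigma=2^j\delta\leq2$, $j\geq0$. With probability at least $1-e^{-d}$,
\begin{equation}\label{eq:Gamma}
\Gamma(\Pi,\sigma)\leq m+C\sigma\sqrt{kd\ell}+\sqrt{2K}
\end{equation}
for all $k$, all $\Pi$ of rank $k$, and all these $\sigma$. Also, by \eqref{eq:conc}, with probability at least $1-e^{-K}$,
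\begin{equation}\label{eq:cond}
\E\Big[\max_TG^{(s)}\,\Big|\,G\Big]\geq m_T-\sqrt{2K}.
\end{equation}
Let $\m E$ be the event that \eqref{eq:Gamma} and \eqref{eq:cond} both hold.

Fix a realization of $G$ in $\m E$, and take $A$ and $\nu$ as in \eqref{eq:key}. Let $Q$ be the conditional law of $(v_s,G'|_T)$ given $G$ and the event $\{v_s\in A\}$. Then $Q\in\m Q$, and its first marginal is $\nu$. Under $Q$, the point $v$ maximizes $aG+bg$. So \eqref{eq:entropy} and \eqref{eq:cond} give
\[
\E_Q[aG(v)+bg(v)]\geq m_T-2\sqrt{2K}\geq m-\delta\sqrt d-2\sqrt{2K}.
\]

Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $\int vv^T\,d\nu(v)$. Their sum is $1$, and $\sum_k\lambda_k^2=\m I_2(\nu)$. Use \eqref{eq:Gamma} with $\Pi$ the projection on the first $k$ eigenvectors, and with a dyadic $\sigma$ such that $\m I_3(\nu)\leq\sigma^2\leq4(\delta^2\vee\m I_3(\nu))$. We obtain
\[
\kappa\sqrt d\,k\lambda_k\leq\kappa\sqrt d\,(\lambda_1+\dots+\lambda_k)\leq C\sigma\sqrt{kd\ell}+3\sqrt{2K},
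\]
and therefore
\[
\lambda_k^2\leq\frac{C\ell}k\Big(\delta^2+\frac Kd+\m I_3(\nu)\Big).
\]
Sum this over $k\leq\delta^{-2}$. For larger $k$ we have $\lambda_k\leq1/k\leq\delta^2$, so those indices contribute at most $\delta^2$ to $\sum_k\lambda_k^2$. Thus $\m I_2(\nu)\leq C\ell^2(\delta^2+K/d+\m I_3(\nu))$. Since $C\ell^2q\leq1/2$, the second inequality in \eqref{eq:var} now gives \eqref{eq:key}.

\medskip
\noindent\textbf{Step 3: doubling.} Let $\phi(s)=\Prob(|\dotp{v_0}{v_s}|>q)$. We claim that
\begin{equation}\label{eq:chaos}
\phi(2\delta)\leq\delta^3 .
\end{equation}
Two copies of $G^{(s)}$ that are conditionally independent given $G$ have the same joint law as $(G,G^{(2s)})$. Hence $\phi(2s)=\E\m J(\nu_s)$. We combine this identity with Jensen's inequality; \citet{hs25} use reversibility in a related way.

Put $\gamma=q^4/(3L)$ and $K=\gamma d$. Then $\delta^2\leq\gamma\leq1$, and so $K\in[1,d]$. Let $A=\{v\in T:|\dotp{v_0}v|>q\}$, so that $\E\nu_s(A)=\phi(s)$. Suppose that $\m E$ occurs and $\nu_s(A)\geq e^{-K}$. The measure $\nu=\nu_s(\,\cdot\mid A)$ has $\lambda_1\geq q^2$, so $\m I_2(\nu)\geq q^4=3L\gamma$. By \eqref{eq:key}, $\m J(\nu)\geq\gamma$, and therefore $\m J(\nu_s)\geq\gamma\,\nu_s(A)^2$. Taking expectations,
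\[
\phi(2s)\geq\gamma\big(\E\nu_s(A)^2-3e^{-K}\big)\geq\gamma\big(\phi(s)^2-3e^{-K}\big).
\]
For the function $y(s)=\frac\gamma4\big(\phi(s)\vee e^{-K}\big)$, this implies
\begin{equation}\label{eq:doubling}
y(s)^2\leq y(2s),\qquad s>0 .
\end{equation}

Next we show that $\phi(s)\leq e^{-K}$ for $s\geq\ell$. Let $M=\max\{G'(u):u\in S,\ |\dotp{v_0}u|\geq q\}$. Then $M\geq0$, because $G'$ is odd. By \eqref{eq:fixed} with $k=1$,
\[
\E[M\mid G]\leq m+C\delta\sqrt{d\ell}-\kappa q^2\sqrt d .
\]
If $|\dotp{v_0}{v_s}|>q$, then $\max_TG^{(s)}\leq\delta\max_SG+M$, since $a\leq\delta$. On the other hand, outside an event of probability $3e^{-3K}\leq e^{-K}$, inequality \eqref{eq:conc} gives
\[
\max_TG^{(s)}\geq m_T-\sqrt{6K},\qquad\max_SG\leq m+\sqrt{6K},\qquad M\leq\E[M\mid G]+\sqrt{6K}.
\]
Together these relations would imply $\kappa q^2\leq C(\delta\sqrt\ell+\sqrt\gamma)$. That is false for small $\delta$, because $\sqrt\gamma\leq q^2/\ell$. So $\phi(s)\leq e^{-K}$.

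Let $j$ be the smallest integer with $2^{j+1}\delta\geq\ell$; then $2^{-j}\geq\delta/\ell$. Iterating \eqref{eq:doubling} and using $d\geq\delta^{-2}$, we get
\[
\phi(2\delta)\leq\frac4\gamma\,y(2^{j+1}\delta)^{2^{-j}}\leq\frac4\gamma\,e^{-K\delta/\ell}\leq\frac4\gamma\exp\Big(-\frac{\gamma}{\delta\ell}\Big).
\]
Since $\gamma\asymp\ell^{-26}$, this proves \eqref{eq:chaos}.

\medskip
\noindent\textbf{Step 4: conclusion.} Apply \eqref{eq:key} with $s=\delta$, $A=T$ and the new value $K=3\ell\leq d$. Since $\E\m J(\nu_\delta)=\phi(2\delta)\leq\delta^3$,
\[
\E\m I_2(\nu_\delta)\leq L(\delta^2+3\ell\delta^2+\delta^3)+2\delta^3\leq C\ell^3\delta^2 .
\]
By \eqref{eq:var}, $\E\m I_3(\nu_\delta)\leq C\delta^2/\ell^3$.

The field $G-e^{-\delta}G^{(\delta)}$ is independent of $G^{(\delta)}$, so $\E\int G\,d\nu_\delta=\E G(v_\delta)=e^{-\delta}m_T$. Hence the nonnegative variable $\max_TG-\int G\,d\nu_\delta$ has mean at most $\delta m$. By Markov's inequality and \eqref{eq:conc}, each of the events
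\[
\m I_3(\nu_\delta)\leq\delta^2/\ell^2,\qquad\int G\,d\nu_\delta\geq\max_TG-4\delta m,\qquad\max_TG\geq m_T-2
\]
has probability at least $3/4$. Consider
\[
\Gamma_0=\sup\Big\{\int G\,d\nu:\ \nu\text{ is a probability measure on $T$ with }\m I_3(\nu)\leq\delta^2/\ell^2\Big\}.
\]
We have shown that $\Prob(\Gamma_0\geq m-C\delta\sqrt d)\geq1/4$. By \eqref{eq:var}, inequality \eqref{eq:conc} applies to $\Gamma_0$ with $\sigma=\delta/\ell$. It gives $\E\Gamma_0\geq m-C\delta\sqrt d$ and
\[
\Prob\big(\Gamma_0\leq\E\Gamma_0-\delta\sqrt d\big)\leq e^{-d\ell^2/2}.
\]
Since $\max_TG\geq\Gamma_0$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

We need a standard local bound for halfspaces. For $v\geq1/n$ and $1\leq t\leq d$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:local}
\sup_{P(H\triangle H')\leq v}\big|(P_n-P)H-(P_n-P)H'\big|\leq C\bigg(\sqrt{\frac{vd\log n}n}+\frac{d\log n}n\bigg),
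\end{equation}
where $H,H'$ range over closed halfspaces. This follows from the expectation bound for VC-type classes \citep[Theorem 3.12]{kolt} and Talagrand's inequality, as in Lemma 3.1 of \citet{ms}.

\medskip
\textbf{(i)} By \eqref{eq:Gn}, the quantity to be bounded is
\[
\big|\sqrt{2\pi n}\,\big(P_nH(0,u)-P_nH(z,u)\big)-\sqrt n\dotp zu\big| .
\]
With $P$ in place of $P_n$, it is at most $C\sqrt n\,\|z\|_2^2\leq C(A)\,d/\sqrt n$, by \eqref{eq:assumption}. A $\Lambda$-Lipschitz density is bounded by $\sqrt\Lambda$, so \eqref{eq:local} applies with $v=CA\sqrt{d/n}$. Passing from $P$ to $P_n$ thus adds at most $C(A)\sqrt n\,(d/n)^{3/4}\log n$. Both terms are at most $C(A)\eta$.

\medskip
\textbf{(ii)} We use the smoothing and interpolation method of \citet{cck}. Versions for min-max statistics appear in \citet{pt} and \citet{ccw}. We apply the method to exponential moments, after discretizing and truncating.

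\emph{Discretization.} Let $\m N$ be a $1/n$-net of $S$ with $|\m N|\leq(3n)^d$, and let $[u]$ be a point of $\m N$ nearest to $u$. Put $b_{i,x}=\sup\{b_i(u):u\in T_i,\ [u]=x\}$, with $\sup\emptyset=-\infty$, and
\[
\Psi_0(y)=\min_{i\leq N}\max_{x\in\m N}(y_x+b_{i,x}),\qquad y\in\R^{\m N}.
\]
Then $|\Psi(g)-\Psi_0(g|_{\m N})|\leq\sup_u|g(u)-g([u])|$. For $g=G$, the mean of this error is at most $\E\omega(1/n)\leq C$. For $g=G_n$, use \eqref{eq:Gn}, \eqref{eq:vc}, and \eqref{eq:local} with $v=1/n$. The error is at most $Cd\log n/\sqrt n\leq C\eta$ with probability at least $1-Ce^{-t}$.

\emph{Truncation.} Let $\tau=3\sqrt{\log(2n)}$ and $\tilde f(x)=f(x)-\sign(x)(|x|-\tau)_+$. Then $|\tilde f|\leq\tau$, and $\tilde f$ has mean zero under the standard normal law. Define the vectors $U_j=n^{-1/2}(\tilde f(\dotp{Z_j}x))_{x\in\m N}$ and $\tilde G_n=\sum_jU_j$. We have
\[
\sqrt n\,\max_{\m N}|G_n-\tilde G_n|\leq\sup_{u\in S}\sum_j(|\dotp{Z_j}u|-\tau)_+=\max_{e\in\{0,\pm1\}^n}\Big\{\Big\|\sum_je_jZ_j\Big\|_2-\tau\sum_j|e_j|\Big\}.
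\]
At most $(2n)^k$ vectors $e$ have exactly $k$ nonzero entries. By \eqref{eq:conc} and a union bound, with probability at least $1-e^{-t}$, for every $k\geq1$ all of them satisfy
\[
\Big\|\sum_je_jZ_j\Big\|_2\leq\sqrt k\,\Big(\sqrt d+\sqrt{2t+4k\log(2n)}\Big)\leq3\sqrt{kd}+(\tau-1)k .
\]
Since $3\sqrt{kd}-k\leq3d$, on this event $\max_{\m N}|G_n-\tilde G_n|\leq3d/\sqrt n\leq3\eta$.

Let $(G|_{\m N},\tilde G)$ be centered and jointly Gaussian, with the covariance of $(G_n|_{\m N},\tilde G_n)$. The coordinates of $G|_{\m N}-\tilde G$ have variance at most $2e^{-\tau^2/2}\leq1/n$. Therefore $\E\max_{\m N}|G-\tilde G|\leq C\sqrt{d\log n/n}\leq C$. It remains to compare $\Psi_0(\tilde G_n)$ with $\E\Psi_0(\tilde G)$.

\emph{Smoothing.} Let $\beta=d^{1/3}(n/\log n)^{1/6}$, so that $\beta\geq\sqrt d$, and define
\[
\Psi_\beta(y)=-\frac1\beta\log\sum_{i\leq N}\Big(\sum_{x\in\m N}e^{\beta(y_x+b_{i,x})}\Big)^{-1}.
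\]
Then $|\Psi_\beta-\Psi_0|\leq Cd\log n/\beta\leq C\eta$, and $\Psi_\beta$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The derivatives of a log-sum-exp function are joint cumulants of the directions of differentiation under a probability vector. By the chain rule, the derivative of $\Psi_\beta$ of order $k\leq3$ thus has norm at most $C\beta^{k-1}$, as a multilinear form on $(\R^{\m N},\|\cdot\|_\infty)$.

Let $\lambda=\pm\sqrt t$ and $\varphi=e^{\lambda\Psi_\beta}$. We have $|\lambda|\leq\beta$ and $|\lambda|\tau\leq C\sqrt n$. Hence
\begin{equation}\label{eq:third}
\|D^3\varphi(y')\|\leq C|\lambda|\beta^2\varphi(y)\qquad\text{whenever }\|y'-y\|_\infty\leq\tau/\sqrt n .
\end{equation}

\emph{Interpolation.} Take $\tilde G$ independent of the sample. Put $Y_s=\sqrt s\,\tilde G_n+\sqrt{1-s}\,\tilde G$ and $J(s)=\E\varphi(Y_s)$. Let $U_j'$ be a copy of $U_j$ that is independent of everything else. Gaussian integration by parts gives
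\[
J'(s)=\frac12\sum_{j=1}^n\E\Big[s^{-1/2}D\varphi(Y_s)[U_j]-D^2\varphi(Y_s)[U_j',U_j']\Big].
\]
Expand both terms around $Y_s-\sqrt s\,U_j$, which is independent of $U_j$ and $U_j'$. The term linear in $U_j$ has mean zero, and the two terms with second derivatives cancel in expectation. Since $\|U_j\|_\infty\leq\tau/\sqrt n$, the remainders are bounded by \eqref{eq:third}, and
\[
|J'(s)|\leq C|\lambda|\beta^2\tau^3n^{-1/2}J(s)\leq C|\lambda|\eta\,J(s).
\]
Integrating over $s$ and applying \eqref{eq:conc} to $\Psi_\beta(\tilde G)$, we get
\[
\log\E e^{\lambda\Psi_\beta(\tilde G_n)}\leq\lambda\,\E\Psi_\beta(\tilde G)+Ct+C\sqrt t\,\eta .
\]
As $\sqrt t\leq\eta$, Markov's inequality for both signs of $\lambda$ shows that $|\Psi_\beta(\tilde G_n)-\E\Psi_\beta(\tilde G)|\leq C\eta$ with probability at least $1-2e^{-t}$. Adding the errors from discretization, truncation and smoothing completes the proof. \qed

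\end{document}
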